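# A Short Proof of the NashProp Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of (Ortiz and Kearns 2002): in any graphical game, the NashProp tables converge to balanced limit tables, and the mixed strategies consistent with these tables are exactly the Nash equilibria. The proof consists of one two-line induction and one passage to a subsequence. It needs no contraction lemma, and it treats exact and approximate tables together.

The step that gives convergence also shows that the limit is balanced. For exact tables, this fact was previously asserted without a complete argument.

## 1 Introduction

In a *graphical game* (Kearns et al. 2001), each player's payoff depends only on play in that player's neighborhood of a graph. The NashProp algorithm of (Ortiz and Kearns 2002) (OK in what follows) prunes the search for an equilibrium by having neighbors exchange tables of the strategy pairs still thought possible. Its guarantee has three parts: the tables converge; the limit is *balanced*, so that every surviving entry is justified by other survivors; and consistency with the limit characterizes the equilibria.

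OK argue these points separately. One induction shows that the tables contract, and a second shows that equilibria survive. For balance, they reason that another round would otherwise change the limit. This is valid for finite tables, but exact tables may shrink forever, and an entry may then have a witness in every round and none in the limit. Section 5 shows that this really happens when the strategy sets are not compact. The standard way to finish the proof is to show by a third induction that the tables are closed, and then to intersect nested compact sets of witnesses.

The closest other approach is through constraint propagation, a connection noted by OK and pursued in (Soni et al. 2007); see also (Dechter and Mateescu 2003). The general theory of (Apt 1999) also starts from a monotone sequence of iterates, and identifies the limit as a fixed point when the iteration stabilizes. Without stabilization, continuity of the update must be supplied separately, as in (Nait Abdallah and van Emden 2012).

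In this work we reverse the order of the argument and prove balance *before* convergence. A balanced set of entries is never erased. The cluster points of the tables form a balanced set, which forces the tables to converge. The entries of an equilibrium form another, which gives the characterization. The contraction lemma, the closedness induction and the nested witness sets are no longer needed.

The ingredients are classical, and our contribution is only their use to shorten this proof. Lemma 1 is the usual principle for greatest fixed points (Tarski 1955), and its special case for equilibria is Lemma 3 of OK. Balanced sets are analogous to the best-response sets of rationalizability (Bernheim 1984; Pearce 1984), where compactness plays the same role. Proving convergence by studying an upper limit is the idea of the half-relaxed limit method for viscosity solutions (Barles and Perthame 1987; Barles and Souganidis 1991). No result from these works is assumed.

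## 2 Preliminaries

The $n$ players are the vertices of an undirected graph without isolated vertices.[1] Each has two actions,[2] and a mixed strategy is the probability of playing action 0. Player $V$ has payoffs in $[0,1]$ that depend on the actions of $V$ and its neighbors. We write $M_V(v,\vec y)$ for the expected payoff when $V$ plays $v$ and its neighbors independently play $\vec y$. This function is multilinear, and hence continuous.

Fix a tolerance $\epsilon\ge 0$ and a compact set $X\subseteq[0,1]$ of permitted strategies. We call $v$ a *best response* to $\vec y$ if

$$M_V(v,\vec y)+\epsilon\ \ge\ M_V(v',\vec y)\qquad\text{for all } v'\in[0,1].$$

These inequalities are weak, so they are preserved under limits of $(v,\vec y)$. A joint strategy $\vec p\in X^n$ is an *equilibrium* if each component $\vec p[V]$ is a best response to the strategies of the neighbors of $V$.

The exact setting of OK is $X=[0,1]$ and $\epsilon=0$, where the equilibria are the Nash equilibria. In their approximate setting $X$ is a grid, and the equilibria are the $\epsilon$-Nash equilibria on that grid.

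## 3 NashProp: Table-Passing Phase

Each player $V$ sends a table to each neighbor $W$. An *entry* of this table is a pair $(w,v)\in X^2$ of strategies for $W$ and $V$. An entry is always labeled by its directed edge, which the letters will make clear.

Let $U_1,\dots,U_m$ be the neighbors of $V$ other than $W$ (possibly none), and let $S$ be any set of entries. We call $\vec u\in X^m$ an *$S$-witness* for $(w,v)$ if

1. $(v,u_i)\in S$ for every $i$; and
2. $v$ is a best response to $(w,\vec u)$.

The table-passing phase starts from the set $T^0$ of all entries, and takes $T^{r+1}$ to be the set of entries that have a $T^r$-witness. The binary table value $T^r(w,v)$ is 1 exactly when $(w,v)\in T^r$. A set $S$ is *balanced* if each of its entries has an $S$-witness.

**Lemma 1** *A balanced set $S$ is contained in every $T^r$.*

**Proof:** We have $S\subseteq T^0$. If $S\subseteq T^r$, then every $S$-witness is a $T^r$-witness, so $S\subseteq T^{r+1}$. $\square$

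We apply the lemma twice, first to the cluster points of the tables.

**Theorem 2** *For every entry, the limit $T^*(w,v)=\lim_{r\to\infty}T^r(w,v)$ exists. The set $T^*$ of entries with limit 1 is balanced.*

**Proof:** Let $L$ be the set of all limits $(w,v)$ of sequences $(w^j,v^j)\in T^{r_j}$ on a fixed directed edge, with $1\le r_j\to\infty$. Given such a sequence, choose a $T^{r_j-1}$-witness $\vec u^{\,j}$ for each term, and by compactness pass to a subsequence along which $\vec u^{\,j}\to\vec u\in X^m$. Each $(v,u_i)$ is the limit of $(v^j,u_i^j)\in T^{r_j-1}$, so it lies in $L$. By continuity, $v$ is a best response to $(w,\vec u)$. Hence $L$ is balanced.

By Lemma 1, an entry in $L$ has value 1 in every round. An entry outside $L$ has value 1 in only finitely many rounds, since the definition of $L$ allows constant sequences. So the limits exist, and $T^*=L$. $\square$

Following OK, call $\vec p\in X^n$ *consistent* with $T^*$ if, for every $V$ and every neighbor $W$, the entry $(\vec p[W],\vec p[V])$ lies in $T^*$ and has $(\vec p[U_1],\dots,\vec p[U_m])$ as a $T^*$-witness. The second application of the lemma gives their Theorem 4.

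**Theorem 3** *A joint strategy $\vec p\in X^n$ is an equilibrium if and only if it is consistent with the balanced limit $T^*$.*

**Proof:** If $\vec p$ is an equilibrium, its entries $(\vec p[W],\vec p[V])$ form a balanced set, with witnesses read from $\vec p$. By Lemma 1 these entries all lie in $T^*$, so $\vec p$ is consistent. Conversely, consistency includes Condition 2 at every player, which says that $\vec p$ is an equilibrium. $\square$

This completes the proof of the main theorem. Lemma 1 also identifies $T^*$ as the largest balanced set. A further round leaves it unchanged: balance means that no entry is lost, and an entry with a $T^*$-witness lies in every $T^{r+1}$, so none is gained.

## 4 Approximate Tables

Let $X$ consist of the multiples of $\tau$ in $[0,1]$, and let $k$ be the maximum degree. Theorems 2 and 3 apply as they stand. For completeness we derive the quantitative facts that accompany them in OK.

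First, a fine enough grid retains an approximation of every Nash equilibrium. Round the equilibrium down to the grid. The function $M_V$ is affine in each of its at most $k+1$ arguments, with slope in $[-1,1]$. Rounding therefore changes the payoff of $V$ by at most $(k+1)\tau$, and the payoff of any fixed deviation by at most $k\tau$. If $\tau\le\epsilon/(2k+1)$, the result is an $\epsilon$-Nash equilibrium, and so is consistent with $T^*$. A bound of this order is due to (Ortiz 2014). It covers the resolution $\epsilon/(2^{k+1}k\log k)$, $k\ge2$, used in OK.

Second, we count rounds as OK do. Here, unlike in Section 3, we use contraction. We have $T^1\subseteq T^0$, and if $T^{r+1}\subseteq T^r$ then every $T^{r+1}$-witness is a $T^r$-witness, so $T^{r+2}\subseteq T^{r+1}$. Each round before convergence thus removes an entry, and there are at most $nk(1+1/\tau)^2$ such rounds. Each tests at most $nk(1+1/\tau)^{k+1}$ candidate witnesses.

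## 5 NashProp: A Five-Player Example

We close by showing that the appeal to compactness in Theorem 2 cannot simply be dropped. Nothing above depends on this section. Take $\epsilon=0$, and let $X$ be either $[0,1]$ or the non-compact set $(0,1)$.

The graph is a cycle $A,B,C,D$ with a leaf $Z$ attached to $B$. Player $B$ earns $a/2$ in expectation from action 0 and $c$ from action 1. Player $C$ earns 1 for matching the action of $B$, and 0 otherwise. Symmetrically, $D$ earns $c/2$ from action 0 and $a$ from action 1, and $A$ earns 1 for matching $D$. Player $Z$ always earns 0, so the table it sends is always full.

The cycle consists of two scaling gadgets of the kind used in (Daskalakis et al. 2009). Suppose that $B$ and $C$ both best respond. Then $c>a/2$ would force $b=0$ and $c=0$, while $c<a/2$ would force $b=1$ and $c=1$. Both are contradictions, so $c=a/2$. Conversely, if $c=a/2$, both best respond when $b=1/2$. The same holds for $D$ and $A$, with $a=c/2$.

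It follows that in round $r$ the tables from $A$ to $B$ and from $C$ to $D$ both equal $X\times I_r$, where

$$I_r=2^{-\lfloor r/2\rfloor}X .$$

Indeed, both are full in round 0, and also in round 1 by the witnesses $d=1/2$ and $b=1/2$. Every two further rounds pass $I_r$ through a gadget and halve it. Thus for $X=[0,1]$, the exact tables never stabilize.

Now take $X=(0,1)$. The tables still contract, so they converge, and the limit table from $A$ to $B$ is empty. Consider all entries $(a,b)$, $(b,c)$, $(c,d)$, $(d,a)$ and $(b,z)$ with $b=d=1/2$. They form a balanced set: use $c=a/2$ to witness $(a,b)$ and $a=c/2$ to witness $(c,d)$, and note that $A$, $C$ and $Z$ are indifferent. By Lemma 1, which does not use compactness, they lie in every $T^r$.

An entry $(z,1/2)$ sent from $B$ to $Z$ therefore has the $T^r$-witness $(a,c)=(a,a/2)$ for any $a\in I_r$. It survives every round, yet it has no witness in the limit, because the limit table from $A$ to $B$ is empty. Contraction and convergence alone do not imply balance.

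## Footnotes

[1] An isolated player exchanges no tables. To allow such players, add to the definition of consistency that each of them plays a best response. The proofs are unchanged.

[2] For any finite numbers of actions, give each player a compact subset of its simplex in place of $X$. Section 3 applies unchanged.
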